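# The Cost of Simulating Nonideal In-Memory Computing Circuits: Conditionally Tight Bounds for Random Layers at High Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

An ideal in-memory computing (IMC) layer performs a matrix product. A physical layer does not, because its synaptic currents depend on the membrane potential. Sakemi et al. model this effect with the RC-Spike neuron and approximate it by differentiable spike-time discretization (DSTD). We ask how cheaply any algorithm can simulate the model accurately.

Consider $n$ inputs, $n$ neurons and $n$ samples, with independent uniform spike times and independent weights uniform on $[-n^{-\gamma},n^{-\gamma}]$, where $\gamma>0$. We compute the potentials and backpropagated gradients to $p\ge\log n$ bits in expected time $n^{2+\min(\gamma,1)}\operatorname{poly}(p)$. We then prove that a smaller exponent, even for computing only 90% of the potentials, would give a truly subquadratic worst-case algorithm for Boolean maximum inner product. This would refute the Orthogonal Vectors conjecture. Under that conjecture, the optimal exponent at the usual initialization scale $\gamma=1/2$ is exactly $5/2$, which exceeds the exponent of matrix multiplication. Under its stronger logarithmic-dimension form, the lower bound already holds for $O(\log n)$ bits.

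## 1 Introduction

Charge-domain IMC saves energy by letting a crossbar accumulate weighted sums on capacitors. As a capacitor charges, however, it changes the currents that feed it. A network trained as an ordinary artificial neural network (ANN) therefore behaves differently on the chip.

Sakemi et al. [1] address this by training the circuit equations directly, with reversal potentials representing the nonideality. The difficulty then becomes the cost of simulation. They count $O(N_{\rm in}^2N_{\rm out})$ operations per sample for the exact solution. DSTD with $M$ steps takes $O(MN_{\rm in}N_{\rm out})$ operations, arranged as matrix products, and has error $O(M^{-2})$.

It is natural to hope for a better discretization that reaches high accuracy with only a few matrix products. The physical layer would then cost about as much as an ANN layer. A worst-case lower bound would not fully answer this hope, since the single-layer benchmarks in [1] use uniformly random spike times and random weights.

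In this study, we determine the cost of high-accuracy simulation on such random layers, assuming a standard worst-case hypothesis. For weights of scale $\sigma\le1$ and sufficiently large layers and batches, the cost per neuron and sample is essentially $\min(N_{\rm in},1/\sigma)$. This is the number of spikes that arrive within one effective membrane time constant.

The main contribution is the lower bound. It applies to all randomized algorithms, including those that use fast matrix multiplication. We also derive worst-case bounds for two-layer networks at constant accuracy and for time-to-first-spike (TTFS) layers.

## 2 Results

Fix rational reversal potentials $E^+>0>E^-$. A neuron has weights $w_1,\dots,w_n$ and receives spikes at times $t_j\in[0,1]$. Put $E_j=E^+$ if $w_j\ge0$ and $E_j=E^-$ otherwise. The conductance of synapse $j$ is $a_j=w_j/E_j\ge0$. The accumulation phase of the RC-Spike model [1] is

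$$\dot v(t)=\sum_{j:\,t_j\le t}a_j\big(E_j-v(t)\big),\qquad v(0)=0 .$$

We measure time backwards. Set $x_j=1-t_j$ and

$$f(s)=\sum_{x_j>s}a_j,\qquad g(s)=\sum_{x_j>s}a_jE_j,\qquad \Phi(s)=\int_0^sf=\sum_ja_j\min(x_j,s).$$

Variation of constants gives the final potential

$$v:=v(1)=\int_0^1g(s)e^{-\Phi(s)}\,ds. \tag{1}$$

The next layer receives $x=\operatorname{clip}(v)$, the point of $[0,1]$ nearest to $v$. As $|E^\pm|\to\infty$, Eq. (1) becomes $\sum_jw_jx_j$.

A **random layer** has $N_{\rm in}=n$ inputs, $N_{\rm out}$ neurons and $B$ samples, where $N_{\rm out}$ and $B$ are fixed positive powers of $n$, rounded up. The weights $w_{ij}$ are uniform on $[-\sigma,\sigma]$, with $\sigma=n^{-\gamma}$ for a fixed $\gamma>0$. The inputs $x_{bj}$ are uniform on $[0,1]$, and all these variables are independent. We write $v_{ib}$ for the potential of neuron $i$ on sample $b$, and put

$$H=\min(n,1/\sigma).$$

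"To $p$ bits" means with absolute error at most $2^{-p}$. Throughout, $p\ge\log n$.

### 2.1 Fast simulation by a backward sweep

The total conductance has order $n\sigma$, so the neuron forgets its past after a time of order $1/(n\sigma)$. About $H$ spikes arrive in that time. Much earlier spikes matter essentially only through two row sums of the weight matrix.

**Theorem 1.** *All potentials of a random layer can be computed to $p$ bits in expected time*

$$\big(BN_{\rm out}H+n(B+N_{\rm out})\big)\operatorname{poly}(p).$$

*The same holds for the gradient of $\sum_{i,b}e_{ib}v_{ib}$ with respect to all weights and spike times, for any given $e_{ib}\in[-1,1]$.*

### 2.2 Random layers are as hard as a worst-case search

We use either of two hypotheses about bounded-error randomized algorithms. Both concern two lists of $N$ vectors in $\{0,1\}^d$.

**Hypothesis 1.** For no $\varepsilon>0$ can the largest inner product between the lists be found in time $N^{2-\varepsilon}\operatorname{poly}(d)$.

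**Hypothesis 2.** For every $\varepsilon>0$ there is a constant $c$ such that, when $d=\lceil c\log N\rceil$, an orthogonal pair between the lists cannot be detected in time $O(N^{2-\varepsilon})$.

The Orthogonal Vectors (OV) conjecture [7, 8] rules out time $N^{2-\varepsilon}\operatorname{poly}(d)$ for detecting an orthogonal pair. It implies Hypothesis 1, since $(1-y,y)\cdot(1,1-z)=1-yz$ for bits $y,z$. Hypothesis 2 is the stronger, logarithmic-dimension form of the conjecture.

A **$p$-bit simulator** is a randomized algorithm that, on a random layer, returns an expected fraction at least $9/10$ of the potentials to $p$ bits. The following reduction is unconditional.

**Theorem 2.** *Suppose $\min(B,N_{\rm out})\,H\ge n^{1+\Omega(1)}$, and fix $\delta>0$.*

1. *If one algorithm is a $p$-bit simulator for every $p$, with expected time $BN_{\rm out}Hn^{-\delta}\operatorname{poly}(p)$, then Hypothesis 1 is false.*
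2. *If for every constant $C\ge1$ there is a $\lceil C\log n\rceil$-bit simulator with expected time $O(BN_{\rm out}Hn^{-\delta})$, then Hypothesis 2 is false.*

The size condition says that $BN_{\rm out}H$ exceeds the input length by a power of $n$. It always holds when $B=N_{\rm out}=n$.

**Table 1.** Cost for $B=N_{\rm in}=N_{\rm out}=n$, omitting $\operatorname{poly}(p)$ factors.

| Problem | Upper bound | Lower bound under Hypothesis 1 |
|---|---|---|
| Ideal layer | $n^{2.372}$ [6] | |
| RC-Spike, exact formula as counted in [1] | $n^4$ | |
| RC-Spike, event-driven evaluation | $n^3$ | |
| Random RC-Spike layer, $\sigma=n^{-1/2}$ | $n^{5/2}$ | $n^{5/2-o(1)}$ |
| Random RC-Spike layer, $\sigma=n^{-\gamma}$ | $n^{2+\min(\gamma,1)}$ | $n^{2+\min(\gamma,1)-o(1)}$ |

The proof hides one list in a perturbation of the weights and the other in a perturbation of the spike times. Both are too small for the simulator to detect. As a function of the size of the timing perturbation, the potential is a sum of exponentials. Some of their rates encode the desired inner products, up to noise from the random layer. A polynomial filter isolates these terms.

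### 2.3 Limits for discretizations and for other networks

Take $B=N_{\rm out}=n$ and $\gamma=1/2$. Consider any successor of DSTD that uses $M$ products of $n\times n$ matrices with $\operatorname{poly}(p)$-bit entries, and $Mn^2\operatorname{poly}(p)$ other operations. Under Hypothesis 1, it cannot reach $p$ bits with $M=n^{0.12}\operatorname{poly}(p)$, because $2.372+0.12<2.5$. In particular, its error cannot decay like $\exp(-M^c)$ uniformly in $n$, for any $c>0$.

If the weights are arbitrary, a second layer removes the need for high accuracy.

**Corollary 3.** *Consider networks of width $n$ and batches of $n$ samples, specified by $p$-bit numbers. Under Hypothesis 1, neither of the following tasks has a worst-case algorithm with time $n^{3-\delta}\operatorname{poly}(p)$, for any $\delta>0$.*

1. *Compute all output potentials of a two-layer RC-Spike network to within $E^+/3$.*
2. *Compute to $p$ bits all firing times of a TTFS layer with threshold $1<E^+$.*

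*Under Hypothesis 2, the same holds with $p=O(\log n)$, where the constant depends on $\delta$.*

For an ideal two-layer network, two matrix products solve the first task exactly.

## 3 Conclusion

Under Hypothesis 1, the effective memory of the neuron determines the cost of accurately simulating a random RC-Spike layer. This cost comes from letting two reversal potentials share one capacitor. With a single reversal potential $E$, Eq. (1) reduces to $E(1-e^{-\langle w,x\rangle/E})$, which needs one matrix product.

Exact integration between events is classical [4]. Recent work parallelizes it with associative scans [3] and extends DSTD to leaky neurons [2]. It is also well known that high conductance shortens the membrane time constant [5]. Theorem 1 is a simple combination of that observation with event-driven integration. We know of no earlier lower bound on the time that general algorithms need to simulate this model.

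The closest hardness results concern kernel methods, neural network training [11] and attention [12] on worst-case inputs. Average-case hardness from OV is known for specially constructed polynomials over finite fields [13] and for "factored" problems [14]. Here the function and the real-valued distribution are prescribed, so the search problem must be embedded despite the random weights and spike order. We borrow the splitting of vectors into short blocks, used for example in [14]. Interpolation from nearly random instances goes back to Lipton [15], and Aaronson and Arkhipov [16] use it for continuous distributions. Our decoder is a noisy Berlekamp–Welch method in the spirit of [17].

Several fine-grained hypotheses, including the fixed-width Strong Exponential Time Hypothesis, were reported refuted in 2026 [9]. We do not assume any of them. To our knowledge, Hypotheses 1 and 2 remain open, although the second has lost its traditional justification. The first follows from the assumption that satisfiability with *unbounded* clause width has no randomized $(2-\varepsilon)^k\operatorname{poly}(\text{size})$ algorithm on $k$ variables [7]. See [10] for the distinction between the two satisfiability hypotheses.

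Our bounds are asymptotic, and the constants in the reduction are large. They do not conflict with the GPU speedups measured in [1] at moderate accuracy. The optimal time for a random layer at coarse accuracy is not settled here.

## 4 Methods

### 4.1 Computational model

Algorithms run on a word RAM with $O(\log n)$-bit words. They receive each real input to $\operatorname{poly}(p)$ binary places. The reduction generates random reals digit by digit, as needed. All fixed exponents are rational. Implied constants may depend on these exponents, on $E^\pm$ and on the simulator, but not on the search instance or its dimension. We assume that $n$ is sufficiently large.

### 4.2 Backward sweep

**Algorithm 1.** Compute $\sum_ja_{ij}$ and $\sum_jw_{ij}$ once per neuron, and sort each sample once. For each pair $(i,b)$, initialize $f$ and $g$ to these sums and set $s=\Phi=v=0$. Visit the spikes in increasing order of $x_j$, performing these steps:

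1. Add $g\,e^{-\Phi}\int_0^{x_j-s}e^{-fy}dy$ to $v$.
2. Add $f\cdot(x_j-s)$ to $\Phi$, and set $s=x_j$.
3. Subtract $a_j$ from $f$ and $w_j$ from $g$.
4. Stop if $\Phi\ge C_0p$, where $C_0$ is a large constant.

### 4.3 Embedding a search problem in a random layer

A *word* is an element $z\in[m]^D$, and a *test* is a tuple $Y=(Y_1,\dots,Y_D)$ of subsets of $[m]$. Their *score* is $\#\{r:z_r\in Y_r\}$. We will find the largest score between $N_{\rm out}$ tests and $BK$ words, with $K$ defined below. Each neuron receives one test, and each sample receives $K$ words.

Decrease $\delta$ so that $\delta\le\min(\gamma,1)$ and $\min(B,N_{\rm out})H\ge n^{1+\delta}$. Set

$$\mu=n^{-\delta/10},\qquad K=\lceil\mu^5H\rceil,\qquad \tau=\mu H/n,$$

and assume

$$m\le\mu^{-1},\qquad D\le\mu^{-1/4}. \tag{2}$$

Distribute the labels $(r,c)\in[D]\times[m]$ as evenly as possible over the $n$ inputs. Draw a random layer and independent uniform signs $\zeta_1,\dots,\zeta_n\in\{\pm1\}$.

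**Weights.** Suppose input $j$ has label $(r,c)$. Let $\chi_{ij}=1$ if $c$ belongs to the $r$th set of test $i$, and let $\chi_{ij}=0$ otherwise. With $E_{ij}$ determined by the unperturbed weight, define

$$w_{ij}(\xi)=w_{ij}+\xi E_{ij}\zeta_j\chi_{ij}. \tag{3}$$

**Spike times.** Divide $[0,\tau)$ into $K$ consecutive groups of $2D+1$ equal slots. For sample $b$, assign one group to each of its words $z$. For $r=1,\dots,D$, make two selections in that group:

- In slot $r$, select the input $j$ of least index that has label $(r,z_r)$ and has $x_{bj}$ in the slot. Put $h_{bj}=\zeta_j$.
- In slot $D+1+r$, select an input by the same rule. Put $h_{bj}=-\zeta_j$.

Skip a selection if there is no such input. All other $h_{bj}$ are zero, including those in the middle slot. Define

$$x_{bj}(\eta)=x_{bj}+\eta h_{bj}. \tag{4}$$

We call spike $j$ *moved* if $h_{bj}\ne0$.

## Appendix A: Proofs

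### A.1 Cost of the backward sweep

**Proof of Theorem 1.** Let $s^*$ be the point where Algorithm 1 stops early, or $s^*=1$ if it does not. Since $|g|\le f\max|E^\pm|$, the omitted part of Eq. (1) is $O(e^{-C_0p})$. For fixed weight signs, all quantities used are $n^{O(1)}$-Lipschitz in the inputs. Arithmetic with $O(p)$ bits therefore suffices.

Put

$$\bar f=n\,\mathbb E a_j=\frac{n\sigma}{4}\Big(\frac1{E^+}+\frac1{|E^-|}\Big).$$

The mean of $\Phi(1)$ is $\bar f/2$. By Hoeffding's inequality, $\Phi(1)\ge\bar f/4$ except with probability $e^{-\Omega(n)}$. Concavity gives $\Phi(s)\ge s\Phi(1)$. Hence, on this event, every visited spike but the last lies in $[0,4C_0p/\bar f]$. The expected number of visits is $O(\min(n,p/\sigma))$, which gives the time bound.

For the gradient, differentiation of Eq. (1) gives

$$\frac{\partial v}{\partial a_j}=E_j\int_0^{x_j}e^{-\Phi}-\int_0^1\min(x_j,s)\,ge^{-\Phi}ds,\qquad
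\frac{\partial v}{\partial x_j}=a_j\Big(E_je^{-\Phi(x_j)}-\int_{x_j}^1ge^{-\Phi}\Big).$$

Replacing $e^{-\Phi}$ by zero beyond $s^*$ again causes error $O(e^{-C_0p})$. For visited spikes, both derivatives then follow from running integrals of $e^{-\Phi}$, $ge^{-\Phi}$ and $sge^{-\Phi}$. For unvisited spikes, the second derivative formula gives zero, and the first depends on $j$ only through $E_j$. We therefore accumulate two common values per neuron, with corrections at the visited spikes. Summing over neurons or samples multiplies the error by $n^{O(1)}$, which a large $C_0$ absorbs. ∎

### A.2 The potential as a sum of exponentials

In Sections A.2 and A.3, we fix a pair $(i,b)$ and omit these indices. For complex $\xi$, define $f_\xi,g_\xi,\Phi_\xi$ using the conductances $a_j(\xi)=a_j+\xi\zeta_j\chi_j$ and the original $E_j$ and $x_j$. Put $u_\xi=g_\xi/f_\xi$ and

$$S_\xi(s)=\sum_{x_j\le s}h_ja_j(\xi)=\nu(s)+\xi L(s),$$

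where

$$\nu(s)=\sum_{x_j\le s}h_ja_j,\qquad L(s)=\sum_{x_j\le s}h_j\zeta_j\chi_j.$$

Suppose no selection is skipped. Within each group, the integer $L$ then rises from zero to the score of that group's word. It stays there throughout the middle slot and then falls back to zero. The term $\nu$ is noise. We will work on the disc of radius

$$\varrho=\mu\sigma\sqrt n/\log n.$$

**Lemma 1 (Typical instances).** *With probability $1-o(1)$, all of the following hold.*

*(a) Every slot contains a spike of every label.*

*(b) Each $|w_j|\ge\sigma n^{-2}$. Each $x_j$ is at distance at least $n^{-3}$ from the other spikes and from the slot endpoints.*

*(c) $|\nu(s)|\le\mu\varrho$ for all $s$.*

*(d) For $|\xi|\le\varrho$ and $s\in[0,1]$, we have $g_\xi(s)=O(\mu\bar f)$ and $\operatorname{Re}\Phi_\xi(s)\ge\bar fs/5$. If also $s\le\tau$, then $f_\xi(s)=\bar f(1+O(\mu))$.*

**Proof.** Since $K\le2\mu^5H$, a slot has length at least $\mu^{-4}/(6Dn)\ge1/n$. Each label belongs to at least $n/(2Dm)$ inputs. By Eq. (2), a given slot misses a given label with probability at most $\exp(-\mu^{-2})$. A union bound proves (a). Statement (b) fails with probability $O(1/n)$.

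Given the weights and inputs, $\nu(s)$ is a sum of at most $2DK$ terms of size $O(\sigma)$ with independent uniform signs. Hoeffding's inequality and a union bound over the at most $n+1$ partial sums give $|\nu(s)|\le\sigma\sqrt{DK}\log n$. Thus

$$|\nu(s)|/\varrho\le\sqrt2\,\mu^{11/8}\log^2n\le\mu,$$

which is (c).

The same argument bounds the coefficients of $\xi$ in $f_\xi(s)$ and $g_\xi(s)$ by $\sqrt n\log n$. These functions therefore change by $O(\mu\bar f)$ on the disc.

At $\xi=0$, Hoeffding's inequality bounds both $\sup_s|g(s)|$ and $|f(0)-\bar f|$ by $\sigma\sqrt n\log n=O(\mu\bar f)$. It also shows that at most $2\mu n$ spikes lie in $[0,\tau]$, so $f(0)-f(\tau)=O(\mu\bar f)$. Finally, $\Phi(s)\ge\bar fs/4$ as in Section A.1. These estimates prove (d). ∎

Let $\mathcal J=\{j:x_j<\tau\}\cup\{0,*\}$, where $0$ and $*$ are two extra indices. Define amplitudes and rates by

$$\begin{aligned}
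c_0(\xi)&=u_\xi(0), & \lambda_0(\xi)&=0,\\
c_j(\xi)&=\big(u_\xi(x_j)-u_\xi(x_j-)\big)e^{-\Phi_\xi(x_j)}, & \lambda_j(\xi)&=S_\xi(x_j)+h_jf_\xi(x_j),\\
c_*(\xi)&=\int_\tau^1g_\xi e^{-\Phi_\xi}-u_\xi(\tau)e^{-\Phi_\xi(\tau)}, & \lambda_*(\xi)&=S_\xi(\tau).
\end{aligned}$$

**Lemma 2 (Exponential sum).** *On the event of Lemma 1, each $c_j$ is analytic and $O(1)$ on $|\xi|\le\varrho$. Put $r_0=\sigma n^{-4}$ and*

$$V(\xi,\eta)=\sum_{j\in\mathcal J}c_j(\xi)e^{-\eta\lambda_j(\xi)}=\sum_{r,q\ge0}V_{rq}\xi^r\eta^q. \tag{5}$$

*For real $\xi,\eta\in[-r_0,r_0]$, the potential under the perturbations (3) and (4) is $V(\xi,\eta)$. Moreover, $|V_{rq}|\le O(n)\,r_0^{-r-q}$.*

**Proof.** Analyticity and the bound on $c_j$ follow from (d).

Between consecutive spikes, $u_\xi$ is constant and $g_\xi e^{-\Phi_\xi}=-u_\xi\,(e^{-\Phi_\xi})'$. Integrating up to $\tau$ and adding the rest of Eq. (1) gives the formula at $\eta=0$.

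By (b), the stated real perturbations preserve the signs of the weights, the order of the spikes and their slots. Changing $\eta$ therefore leaves the successive values of $u_\xi$ unchanged. The exponent at spike $j$ becomes

$$\sum_{x_k\le x_j}a_k(\xi)(x_k+\eta h_k)+f_\xi(x_j)(x_j+\eta h_j)=\Phi_\xi(x_j)+\eta\lambda_j(\xi).$$

For $s\ge\tau$, the exponent increases by $\eta S_\xi(\tau)$. This proves the formula.

On the disc, (c) gives $|S_\xi|\le(D+1)\varrho=O(\mu\bar f)$, so $|\lambda_j|\le2\bar f$. Since $r_0\le\min(\varrho,1/\bar f)$, we have $|V|=O(n)$ for complex $|\xi|,|\eta|\le r_0$. Cauchy's estimate completes the proof. ∎

### A.3 Reading the score from the rates

Suppose that every score is at most $T$, where $1\le T\le D$. The moved spikes have rates near $\pm\bar f$ and must be suppressed. The other spikes have rates near $\xi L$, and we wish to keep those with $L=T$.

**Definition 1 (Filter).** Put $U=\lceil40D/\delta\rceil$, $R=\lceil20(\gamma+8)/\delta\rceil$ and $Q=R^2(D+2U)=O(D)$. Define

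$$\Pi(\lambda,\xi)=\binom{\lambda/\xi}{T}\Big(1-\frac{\lambda^2}{\bar f^2}\Big)^U,\qquad
\Psi=1-(1-\Pi^R)^R=\sum_{0\le r,q\le Q}\psi_{rq}\,\xi^{-r}\lambda^q,$$

and

$$X=\sum_{0\le r,q\le Q}(-1)^qq!\,\psi_{rq}V_{rq}. \tag{6}$$

The coefficients $\psi_{rq}$ do not depend on the random layer. The absolute values of the coefficients of $\binom{y}{T}$ sum to one, and $\bar f^{-1}\le n^{O(1)}$. Hence

$$\sum_{r,q}q!\,|\psi_{rq}|\le n^{O(D)}. \tag{7}$$

**Lemma 3 (Detection).** *With probability $1-o(1)$, the following holds. If no word of sample $b$ has score $T$ on test $i$, then $|X|\le\sigma n^{-6}$. Otherwise, $|X|\ge4\sigma n^{-6}$.*

**Proof.** Define

$$\mathcal W=\{j:\ x_j<\tau,\ h_j=0,\ L(x_j)=T\}.$$

On the event of Lemma 1, every middle slot contains a spike. Thus $\mathcal W$ is nonempty exactly when some score equals $T$. On the same event, Eqs. (5) and (6) and Cauchy's formula give

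$$X=\frac1{2\pi\mathrm i}\oint_{|\xi|=\varrho}\sum_{j\in\mathcal J}c_j(\xi)\,\Psi(\lambda_j(\xi),\xi)\,\frac{d\xi}{\xi}. \tag{8}$$

We evaluate the filter on this circle.

*Moved spikes.* Here $\lambda_j=\pm\bar f(1+O(\mu))$. The second factor of $\Pi$ has modulus at most $\mu^{U/2}\le n^{-2D}$. Also $|\lambda_j/\xi|+T\le n$, so the first factor has modulus at most $n^D$. Hence $|\Pi|\le1/n$.

*All other indices.* By (c), $\lambda_j/\xi=l+y$ with an integer $0\le l\le T$ and $|y|\le\mu$. Here $l=L(x_j)$ for a spike, and $l=0$ for the indices $0$ and $*$. We have

$$\binom{T+y}{T}=\prod_{k=1}^T\Big(1+\frac yk\Big)=1+O(D\mu).$$

For $l<T$, we have instead

$$\left|\binom{l+y}{T}\right|\le\mu\,\frac{l!\,(T-1-l)!}{T!}(1+\mu)^T=O(\mu).$$

Since $\lambda_j=O(\mu\bar f)$, the second factor of $\Pi$ is $1+O(U\mu^2)$.

In every case, $\Pi$ lies within $\sqrt\mu$ of the indicator of $j\in\mathcal W$. The polynomial $1-(1-y^R)^R$ is $O(|y|^R)$ near $0$ and $1+O(|1-y|^R)$ near $1$. So $\Psi$ lies within $O(\mu^{R/2})$ of that indicator. The mean of $c_j$ over the circle is $c_j(0)$, and Eq. (8) becomes

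$$X=\sum_{j\in\mathcal W}c_j(0)+O(n\mu^{R/2})=\sum_{j\in\mathcal W}c_j(0)+O(\sigma n^{-7}). \tag{9}$$

This proves the first assertion.

*Absence of cancellation.* We now return to the original distribution, without conditioning on Lemma 1. The set $\mathcal W$ is determined by the order of the spikes and the slots containing them. If it is nonempty, let $k$ be its element with the largest $x_k$. Condition on this order, the slot assignments, all weights and all $x_j$ with $j\ne k$. Then $x_k$ is uniform on an interval $I$.

As $x_k$ varies in $I$, the values $f(x_k)$ and $u_0(x_k)$ remain constant. So does $c_j(0)$ for every other $j\in\mathcal W$, because $x_j<x_k$. The remaining term satisfies

$$c_k(0)=\frac{a_k\,(u_0(x_k)-E_k)}{f(x_k)+a_k}\,e^{-\Phi(x_k)},\qquad
\frac{d\,c_k(0)}{dx_k}=a_k\big(E_k-u_0(x_k)\big)e^{-\Phi(x_k)}.$$

Consider the conditions $|I|\ge n^{-3}$, $|w_k|\ge\sigma n^{-2}$ and $|u_0(x_k)|\le|E_k|/4$. They are determined by the conditioning, and by Lemma 1 they fail with probability $o(1)$. In addition, $\Phi(x_k)=O(n\sigma\tau)=O(\mu)$ always holds.

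Under these conditions, the derivative has constant sign and modulus at least $\sigma n^{-2}/2$. The sum in Eq. (9) therefore lies in $[-5\sigma n^{-6},5\sigma n^{-6}]$ with conditional probability at most $20/n$. This proves the second assertion. ∎

### A.4 Recovering the filter output from a simulator

**Lemma 4 (Interpolation with outliers).** *Let $\kappa\ge2$, and let $P$ be a real polynomial of degree less than $\kappa$. Suppose that we are given rationals $\epsilon>0$ and $o_1,\dots,o_{3\kappa}$, with $|o_y-P(y)|\le\epsilon$ for at least $2\kappa$ indices $y$. Then the coefficients of $P$ can be found to within $\kappa^{O(\kappa^2)}\epsilon$ in polynomial time.*

**Proof.** Put $\Gamma=(4\kappa)^\kappa$. By linear programming, find a monic polynomial $F$ of degree $\kappa$ with coefficients bounded by $\Gamma$, and a polynomial $G$ of degree less than $2\kappa$, such that

$$|G(y)-o_yF(y)|\le\Gamma\epsilon\qquad(y=1,\dots,3\kappa).$$

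A solution exists: let $F$ vanish at $\kappa$ indices that include all the outliers, and take $G=PF$.

For any solution, $G-PF$ has modulus at most $\kappa^{O(\kappa)}\epsilon$ at $2\kappa$ distinct integers in $[1,3\kappa]$. Lagrange interpolation gives a bound of the same form for its coefficients.

Output the quotient of $G$ by $F$. It differs from $P$ by the quotient of $G-PF$ by $F$. This long division has at most $\kappa$ steps, and each increases the largest coefficient by a factor of at most $1+\Gamma$. ∎

**Lemma 5 (Estimation).** *There is $p=O(D^5\log n)$ for which $O(D^2)$ calls to a $p$-bit simulator give an estimate of $X$ for every pair $(i,b)$. Each estimate is within $\sigma n^{-6}$ with probability at least $0.7-o(1)$. The time outside the calls is*

$$\big(BN_{\rm out}+n(B+N_{\rm out})\big)\operatorname{poly}(D,\log n).$$

**Proof.** Randomly permute the neurons and samples before each call. Stop a call after $\log n$ times its expected time bound. On a random layer, each fixed entry is then correct with probability at least $0.9-o(1)$. Clip the answers to $[E^-,E^+]$ and round them to $O(p)$ bits.

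Put $\kappa=2Q(2Q+1)+1$ and $\theta=n^{-C_1D^4}$, where $C_1$ is a large integer constant. Choose $p=O(D^5\log n)$ with $2^{-p}\le\theta^{2Q+1}$. Using one underlying random layer, call the simulator at

$$(\xi,\eta)=(\theta y,\ \theta y^{2Q+1}),\qquad y=1,\dots,3\kappa.$$

All perturbations have size at most $\theta n^{O(D)}$. The exponents hidden in the estimates below do not depend on $C_1$.

*Each query is nearly random.* Condition on $\zeta$, the signs of the weights, and the slot of every spike, treating $[\tau,1]$ as one more slot. The inputs to the simulator are then independent and uniform on intervals of length at least $\sigma/n$. Eqs. (3) and (4) shift them by constants. Each query is therefore within total variation distance $\theta n^{O(D)}=o(1)$ of a random layer.

For a fixed pair, the expected fraction of wrong answers is thus at most $0.1+o(1)$. By Markov's inequality, at most $\kappa$ of the $3\kappa$ answers are wrong with probability at least $0.7-o(1)$. No independence between the calls is needed.

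*The correct answers nearly lie on a polynomial.* On the event of Lemma 1, define

$$P(y)=\sum_{r+q\le2Q}V_{rq}\,\theta^{r+q}\,y^{\,r+(2Q+1)q}.$$

The exponents of $y$ are distinct and less than $\kappa$. Summing the bounds of Lemma 2 over $r+q>2Q$ shows that each correct answer is within $\theta^{2Q+1}n^{O(D^2)}$ of $P(y)$.

Apply Lemma 4 and divide each coefficient by $\theta^{r+q}$. This gives every $V_{rq}$ with $r,q\le Q$ to within $\theta n^{O(D^4)}$. If the linear program is infeasible, output zero. By Eq. (7), we obtain $X$ to within $\theta n^{O(D^4)}$, which is at most $\sigma n^{-6}$ for large $C_1$.

Writing the queries and decoding each pair take the stated time. ∎

### A.5 The lower bound

**Proof of Theorem 2.** Suppose that all scores are at most $T$. Flag a pair $(i,b)$ when its estimate of $X$ has modulus above $2.5\,\sigma n^{-6}$. By Lemmas 3 and 5, the flag correctly indicates whether that pair attains score $T$, with probability at least $0.7-o(1)$. A majority over $O(\log n)$ independent repetitions makes all flags correct, except with probability below any prescribed inverse power of $n$.

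Try $T=D,D-1,\dots,1$, and stop at the first value that produces a flag. Return zero if there is none. This maintains the assumption on $T$ and finds the largest score.

Our choice of $\delta$ gives $BN_{\rm out}+n(B+N_{\rm out})=O(BN_{\rm out}Hn^{-\delta})$. Since $K\ge Hn^{-\delta/2}$, the total time is at most

$$N_{\rm out}\cdot BK\cdot n^{-\delta/2}\operatorname{poly}(D,\log n).$$

Now suppose that we have $N$ tests and $N$ words. Choose the largest $n$ with $N_{\rm out}BK\le N$, so that $n=N^{\Theta(1)}$. Split the tests into blocks of size $N_{\rm out}$ and the words into blocks of size $BK$, padding with repetitions. Solving every pair of blocks takes time

$$N^2n^{-\delta/2}\operatorname{poly}(D,\log n)\le N^{2-\varepsilon}\operatorname{poly}(D).$$

Here $\varepsilon>0$ depends only on $\delta$ and the exponents defining the layer.

For part 1, take $m=2$ and $D=d$, and use the second list as the words. A vector $y$ of the first list becomes the test that accepts a bit $z_r$ exactly when $y_rz_r=1$. Scores are then inner products. If $d$ violates Eq. (2), then $N\le\operatorname{poly}(d)$, and exhaustive search already meets the required bound. Hypothesis 1 therefore fails.

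For part 2, let $d=\lceil c\log N\rceil$. Split each vector into blocks of $\lfloor\log_2(1/\mu)\rfloor$ bits, padding with zeros, and regard each block as a letter. A test accepts the letters orthogonal to its own block. A pair is orthogonal exactly when its score is $D$. Since $D=O(1)$, only $O(\log n)$ bits are needed. The exponent $\varepsilon$ does not depend on $c$, so Hypothesis 2 fails. ∎

### A.6 Two-layer and TTFS networks

**Proof of Corollary 3.** Take a random layer with $B=N_{\rm out}=n$ and $\gamma=2$. Then $H=n$, and every neuron satisfies $|v(t)|\le\sum_j|w_j|\le1/n$ on $[0,1]$. We turn an algorithm for either task into a simulator and apply Theorem 2. All numbers below may be rounded to $O(p)$ bits, and error probabilities may be reduced by taking medians.

*Two layers.* Give each neuron two private inputs of conductance $4^p$, one for each reversal potential. This increases the width to $3n$. Set one of them to $x=0$, where it has no effect. Set the other, with reversal potential $E$, to $x=\rho\,4^{-p}$, where $\rho\ge0$ is bounded by a constant. By Eq. (1), the potential becomes

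$$v'=E(1-e^{-\rho})+e^{-\rho}v+O(4^{-p})=e^{-\rho}(v-\vartheta)+O(4^{-p}),\qquad \vartheta=E(1-e^{\rho}).$$

We can thus choose any threshold $\vartheta\in[-1,1]$, separately for each neuron and sample.

Connect each hidden neuron to its own output neuron with weight $4^p$. The output potential is

$$E^+\big(1-\exp(-4^p\operatorname{clip}(v')/E^+)\big).$$

It is zero if $v\le\vartheta-2^{-p}$, and it is $E^+-o(1)$ if $v\ge\vartheta+2^{-p}$. Accuracy $E^+/3$ distinguishes these cases. After $p+1$ rounds of simultaneous bisection, we know every $v_{ib}$ to within $O(2^{-p})$.

*TTFS.* A TTFS neuron follows the same differential equation and fires when its potential first reaches $1$. No neuron of our layer fires by time $1$. Add an input of weight $1$ that spikes at time $1$.

From then on, $\dot v=g_1-f_1v$, where $f_1=1/E^++O(1/n)$ and $g_1=1+O(1/n)$ are known from the row sums. Since $g_1/f_1=E^++O(1/n)>1$, the neuron fires at a time $1+t^*$ with $t^*=O(1)$. Solving the equation gives

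$$v(1)=\frac{g_1}{f_1}-\Big(\frac{g_1}{f_1}-1\Big)e^{f_1t^*}.$$

The firing times to $p+O(1)$ bits therefore determine the potentials to $p$ bits. ∎
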